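# Paying for non-uniformity with unlabeled data: active learning of homogeneous linear separators

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study active learning of homogeneous linear separators in $\mathbb{R}^d$ when the input distribution is within a multiplicative factor $\lambda$ of uniform on the sphere. Earlier learners either have label bounds growing at least like $d\log\lambda$, or use a pool of unlabeled points exponential in $d$. We show that $O(d\log^2 d\cdot\log(d/\epsilon))$ labels suffice for error $\epsilon$, whatever the value of $\lambda$, given a pool of size $\lambda^2\,\mathrm{poly}(d/\epsilon)$. The learner runs in polynomial time if it can evaluate the density. The exponent 2 is sharp: for fixed $d\ge3$ and small $\epsilon$, a pool of size $o(\lambda^2)$ can force $\Omega(d/\epsilon)$ labels. A second, computationally inefficient learner uses $O(d\log(d/\epsilon)+d\log\log\lambda)$ labels and a pool polynomial in $\lambda,d,1/\epsilon$. It tolerates any fixed level of bounded noise, and allows any symmetric log-concave distribution in place of the uniform one.

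## 1 Introduction

An active learner receives unlabeled points cheaply and pays for each label it asks to see. The standard success story concerns linear separators through the origin, with data uniform on the unit sphere. There, about $d\log(1/\epsilon)$ chosen labels do the work of $d/\epsilon$ random ones.

Dasgupta [5] asked what happens when the distribution is only within a factor $\lambda$ of uniform. He showed that highly informative queries still exist, and merely become $\lambda^2$ times rarer. This suggests that non-uniformity can be paid for entirely in unlabeled data.

His label bound, however, is $\tilde O(d\log(1/\epsilon)\log(\lambda/\epsilon))$ (Theorem 7 and Corollary 14 of [5]). His learner works with a cover of the hypothesis class, and rarer queries require a finer cover. Hanneke [10] singled out this dependence on rarity as an open problem. For linear separators, Sharma [16] recently removed it by using the pool to imitate membership queries, but his pool is exponential in $d$ even when $\lambda=1$.

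We show that neither price is necessary. At constant confidence, the results are as follows.

- **Labels independent of $\lambda$.** Under any distribution within a factor $\lambda$ of uniform, $O(d\log^2d\cdot\log(d/\epsilon))$ labels and $\lambda^2\,\mathrm{poly}(d/\epsilon)$ unlabeled points suffice (Corollary 10). If the density is known, the learner runs in time polynomial in $d,\lambda,1/\epsilon$ (Theorem 9). Random classification noise of any fixed rate below $1/2$ is allowed.

- **A threshold at $\lambda^2$.** Fix $d\ge3$ and $\epsilon\le1/64$, and let $\lambda$ grow. With $o(\lambda^2)$ unlabeled points, some such distribution forces $\Omega(d/\epsilon)$ labels, as many as supervised learning needs (Theorem 3).

- **Optimal labels over a wide range of $\lambda$.** Suppose each label is flipped with probability at most $(1-\gamma)/2$. An inefficient learner that does not know the density needs $O(\gamma^{-2}d\,(\log(d/\epsilon)+\log\log\lambda))$ labels, and $\lambda^2\,\mathrm{poly}(d)/\epsilon$ unlabeled points per label (Theorem 6). Here any known symmetric log-concave distribution may replace the uniform one. When $d$ and $\log\lambda$ are polynomial in $1/\epsilon$, this matches the $\Omega(\gamma^{-2}d\log(1/\epsilon))$ lower bound for exactly uniform data [18].

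Both upper bounds rest on one observation. An ellipsoid holding an $\epsilon$ fraction of the data has relative volume $\Omega(\epsilon/\lambda)$, however thin it is. So the pool supplies well-spread queries in the geometry of that ellipsoid, at a cost of $O(\lambda^2/\epsilon)$ draws each. The learner can change coordinates as it goes, and never needs a point near a prescribed location.

## 2 Sample complexity bounds

### 2.1 Motivating examples

**A thin slab**

Suppose most of the data lie evenly in a slab of width about $1/\lambda$ around the equator, and the target is near the pole. The target must then be found to within an angle of about $\epsilon/\lambda$. Repeatedly halving the angle costs $d\log(\lambda/\epsilon)$ labels. Yet if the last coordinate is stretched, the data look nearly uniform and $\lambda$ disappears.

In general, different parts of the data call for different stretches, and the unknown target decides which ones matter.

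**A thin ring**

Now take $d=3$ and put most of the mass on a narrow ring at height about $1/\lambda$. After stretching, this is the hard example of [5], in which the targets cut small disjoint arcs from a circle. The helpful queries lie between the ring and the equator. That region has area about $1/\lambda$ and may have density $1/\lambda$, so it takes about $\lambda^2$ draws to find one of them.

### 2.2 Basic definitions

Throughout, $d\ge2$, $\lambda\ge3$, and $\epsilon,\delta<1/2$. The hypotheses are $h_w(x)=\mathrm{sign}(w\cdot x)$, the target is $h^*=h_{w^*}$, and the error of $h$ is $\mathbb{P}\{h\ne h^*\}$.

Let $K$ be a convex body symmetric about the origin. Only the direction of a point affects its label, so we rescale all data to lie on the boundary of $K$. Let $\sigma$ be the law of a uniform point of $K$ after this rescaling. We say $\mathbb{P}$ is *$\lambda$-close* to $\sigma$ if $\sigma/\lambda\le\mathbb{P}\le\lambda\sigma$.

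When $K$ is the unit ball, $\sigma$ is uniform on the sphere. More generally, for every even log-concave density there is a $K$ whose uniform distribution has the same law of directions [1].

The learner draws independent points from $\mathbb{P}$ and may query each at most once. Labels $y\in\{\pm1\}$ are independent given the points. The noise is *$\gamma$-bounded* if $\mathbb{E}[y\,h^*(x)\mid x]\ge\gamma>0$ for all $x$. It is *uniform* if this expectation does not depend on $x$. The noiseless case is $\gamma=1$. Our learners know $K$, $\lambda$ and $\gamma$.

Both learners begin by drawing a reference sample $S$ of size
$$n=\Theta\big((d^2\log(1/\epsilon)+\log(1/\delta))/\epsilon\big).$$
Put $m=\epsilon n/8$, which we may take to be an integer, and $\Lambda=32\lambda/\epsilon$. An *ellipsoid* is a set $\{x:x^\top Qx\le r\}$ with $Q\succeq0$; this includes symmetric slabs. A *cone* is a measurable set closed under positive scaling.

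**Lemma 1** *Let $\mathbb{P}$ be $\lambda$-close to $\sigma$. With probability at least $1-\delta/4$, the sample $S$ spans $\mathbb{R}^d$ and the following hold.*

*(a) Two separators that disagree on at most $2m$ points of $S$ disagree on $\mathbb{P}$-mass at most $\epsilon$.*

*(b) Every ellipsoid $E$ containing at least $m/2$ points of $S$ has $\mathrm{vol}(E\cap K)\ge\mathrm{vol}(K)/\Lambda$.*

*(c) For every such $E$ and every cone $G$,*
$$\mathbb{P}(G)\ \ge\ \frac1{\lambda\Lambda}\cdot\frac{\mathrm{vol}(G\cap E\cap K)}{\mathrm{vol}(E\cap K)}.$$

*Proof.* Hyperplanes have mass zero, so $S$ spans almost surely. Ellipsoids and disagreement regions form a class of VC dimension $O(d^2)$. By relative uniform convergence [11], with the stated probability the empirical mass of each such set $A$ is within $\frac12\max\{\mathbb{P}(A),\epsilon/32\}$ of $\mathbb{P}(A)$. This gives (a).

For $E$ as in (b) it gives $\mathbb{P}(E)\ge\epsilon/32$, hence $\sigma(E)\ge1/\Lambda$. If a boundary point $x$ of $K$ lies in $E$, the whole segment $[0,x]$ lies in $E\cap K$. This proves (b). Part (c) follows from (b) and $\mathbb{P}(G)\ge\sigma(G)/\lambda=\mathrm{vol}(G\cap K)/(\lambda\,\mathrm{vol}\,K)$. ∎

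In the upper bounds we condition on this event. We also need two standard estimates.

**Lemma 2** *Let $z$ be uniform in a symmetric convex body $C\subset\mathbb{R}^d$.*

*(a) If $w\cdot x=1$ for some $x\in C$, then $\Pr\{|w\cdot z|\le t\}\le dt$.*

*(b) If $C$ contains the unit ball, every two-dimensional orthogonal projection of $z$ has density at most $d^2/(2\pi)$.*

*Proof.* Let $f$ be the density of the marginal in question, of dimension $k=1$ or $2$. It is even and log-concave, so it peaks at the origin. For $|a|<1$, convexity shows that the section of $C$ over $a$ contains a translate of the central section scaled by $1-|a|$. Thus $f(a)\ge(1-|a|)^{d-k}f(0)$. Integrating gives $f(0)\le d/2$ for $k=1$, and $f(0)\le d(d-1)/(2\pi)$ for $k=2$. ∎

### 2.3 Lower bound

We first turn the thin ring into a lower bound, using $k$ rings of $N$ arcs each.

**Theorem 3** *Let $k\ge1$ and $N\ge16$ be integers, with $d\ge2k+1$ and $\epsilon\le1/(4N)$. Put $D=10N^2(3\sqrt k N^2)^{2k}$. There is a distribution $\lambda$-close to uniform on the sphere with the following property. Any learner that draws at most $\lambda^2/(\epsilon D^2)$ points and requests at most $kN/128$ labels has, for some target, probability less than $3/4$ of achieving error at most $\epsilon$. This holds even without noise, and even if the learner knows the distribution.*

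*Proof.* If $\lambda<8\epsilon D$, then $\lambda^2/(\epsilon D^2)<64\epsilon\le1$. The learner sees no data and cannot succeed on both $w$ and $-w$. So assume $\lambda\ge8\epsilon D$.

Let $z$ consist of the first $2k$ coordinates of $x$, and put $\omega=z/|z|$ and $s=x_{2k+1}/|z|$. Under $\sigma$ these are independent, $\omega$ is uniform, and $s$ has density
$$\frac{\Gamma(k+1/2)}{\sqrt\pi\,\Gamma(k)}\,(1+s^2)^{-k-1/2}.$$
This is at most $\sqrt k$ everywhere, and at least $1/10$ when $|s|\le1/k$.

*The targets.* Let $e_{ji}\in\mathbb{R}^{2k}$ be the unit vector at angle $2\pi i/N$ in the $j$th coordinate plane. For $I=(i_1,\dots,i_k)\in[N]^k$, put $v_I=\sum_je_{ji_j}$. With $b=1/N^2$ and $r$ to be chosen, define targets and patches by
$$h_I(x)=\mathrm{sign}(r\,v_I\cdot z-x_{2k+1}),\qquad A_{ji}=\big\{|\omega-e_{ji}|\le b/\sqrt k,\ \ 1-3b\le s/r\le1-2b\big\}.$$
On $A_{ji}$ we have $v_I\cdot\omega\ge1-b$ if $i_j=i$, and $v_I\cdot\omega\le\cos(2\pi/N)+b\le1-7b$ otherwise. So $h_I$ is positive throughout $A_{ji}$ if $i_j=i$, and negative throughout it otherwise. In particular the patches are disjoint. Outside the *band* $\{|s|\le r\sqrt k\}$, all the targets agree.

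*The distribution.* A cap of radius $a\le1$ on the sphere in $\mathbb{R}^{2k}$ has measure at least $(a/3)^{2k}$. Hence for $r\le1/k$ the common $\sigma$-mass of the patches is at least $r/D$. Let $\mu=2\epsilon/k$. By continuity, some $r\le\mu D/\lambda\le1/(4k)$ makes this mass exactly $\mu/\lambda$. The band then has $\sigma$-mass at most $2rk\le1/2$.

Give $\mathbb{P}$ density $\lambda$ on the patches, $1/\lambda$ on the rest of the band, and a constant elsewhere. The patches have total mass $2N\epsilon\le1/2$, so this constant lies in $[1/2,2]$. The rest of the band has mass at most $2rk/\lambda\le4\epsilon D/\lambda^2$. Since $D\ge40$, the pool misses it with probability at least $9/10$.

*The learner.* Fix such a pool and the learner's coins, and draw $I$ uniformly. Every informative query now asks whether $i_j=i$, for some $j$ and $i$.

Let $\hat\imath_j$ index the patch of ring $j$ on which the learner's output has the most positive mass. If $\hat\imath_j\ne i_j$, the output errs on mass at least $\mu$ in that ring. So success requires $\hat\imath_j=i_j$ for at least $k/2$ rings.

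At most $k/8$ rings receive more than $N/16$ queries. Now fix $j$ and the other coordinates of $I$, and run the learner with every query to ring $j$ answered negatively. List the first $\lfloor N/16\rfloor$ indices it asks about in that ring, together with its final guess. If $i_j$ is not listed, then in the true run either ring $j$ receives more than $N/16$ queries or the guess is wrong. The list contains $i_j$ with probability at most $1/8$.

The expected number of correct guesses is therefore at most $k/4$. By Markov's inequality, the overall probability of success is at most $1/2+1/10$. ∎

Taking $k=\lfloor(d-1)/2\rfloor$ and $N=\lfloor1/(4\epsilon)\rfloor$ gives the threshold stated in the introduction. Taking $k=1$ shows that any learner with $\mathrm{polylog}(1/\epsilon)$ labels needs $\lambda^2/(\epsilon\,\mathrm{polylog}(1/\epsilon))$ unlabeled points.

### 2.4 Upper bound

A cover at angular resolution $\epsilon/\lambda$ has about $(\lambda/\epsilon)^{d}$ elements. We use a much smaller one, which records the values $w\cdot x$, for $x\in S$, in floating point. Set
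$$\theta=\frac1{200d^{3/2}},\qquad\beta=\frac{\theta}{256d^{5/2}},\qquad\eta=\frac\beta{4d},\qquad t_0=\frac1{d\Lambda}.$$

Normalize each hypothesis so that $\max_{x\in S}|w\cdot x|=1$. Call a pair $(w,t)$ *crowded* if at least $m$ points of $S$ have $|w\cdot x|\le t$. By Lemmas 1(b) and 2(a),
$$(w,t)\text{ crowded}\ \Longrightarrow\ t\ge t_0.\tag{1}$$

Divide $[-1,1]$ into $O(\eta^{-1}\log(1/t_0))$ intervals, evenly spaced within $[-t_0,t_0]$ and geometrically spaced outside, so that any $a,a'$ in the same interval satisfy $|a-a'|\le\eta\max\{|a|,t_0\}$. Two normalized hypotheses are in the same *cell* if their values at each $x\in S$ fall in the same interval. Let $V$ contain one representative of each cell. An arrangement of $M$ hyperplanes in $\mathbb{R}^d$ has at most $(2M+1)^d$ faces, so
$$\ln|V|=O\big(d\log(d/\epsilon)+d\log\log\lambda+\log(1/\delta)\big).\tag{2}$$

As in [5], we mark the pairs that must be told apart. Join two members of $V$ by an *edge* if they disagree on at least $m$ points of $S$. A distribution $\pi$ on $V$ is *spread* if every subset containing no edge has mass at most $1/2$.

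The cells may be large, and a query may pass through many of them. Call a cell *positive at $x$* if all its members have $w\cdot x>0$, and *negative at $x$* if all have $w\cdot x<0$. We say $x$ *cleanly splits* $\pi$ if the positive cells and the negative cells each have mass at least $1/32$.

To find clean splits we look through the norms
$$\|v\|_{w,t}=\max_{x\in S}\frac{|v\cdot x|}{\max\{|w\cdot x|,t\}},\qquad w\in V,\quad0<t\le4.$$

**Lemma 4** *If $\pi$ is spread, there is a crowded pair $(w,t)$ with the following property. Writing $\hat c=c/\|c\|_{w,t}$, every $c_0\in V$ satisfies*
$$\pi\{c:\|\hat c-\hat c_0\|_{w,t}\le1/100\}\le1/2.$$

*Proof.* Let $B(w,t)=\{c\in V:\|c-w\|_{w,t}\le1/2\}$, and call $(w,t)$ *heavy* if this set has mass more than $1/2$. Its members agree with $h_w$ at every $x\in S$ with $|w\cdot x|>t$. So a heavy pair is crowded, since otherwise $B(w,t)$ would contain no edge.

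Every pair $(w,4)$ is heavy. By (1), we can therefore choose a heavy pair with $t\in\{4,2,1,\frac12,\dots\}$ as small as possible. Write $\|\cdot\|$ for its norm.

Suppose the set in the statement, call it $A$, has mass more than $1/2$. Then it meets $B(w,t)$ at some $w'$, and $\|w'\|\le3/2$. For $c\in A$, put $\alpha=\|w'\|/\|c\|$. Then $\|\alpha c-w'\|\le\frac32\cdot\frac2{100}=0.03$. Both $c$ and $w'$ are normalized, and $\max_S|v\cdot x|\le4\|v\|$, so $|\alpha-1|\le0.12$. Hence
$$\|c-w'\|\le\frac{\|\alpha c-w'\|+|1-\alpha|\,\|w'\|}{\alpha}\le\frac{0.21}{0.88}<\frac14.$$

Since $w'\in B(w,t)$, we have $\max\{|w'\cdot x|,t/2\}\ge\frac12\max\{|w\cdot x|,t\}$ on $S$, and so $\|\cdot\|_{w',t/2}\le2\|\cdot\|$. Thus $A\subset B(w',t/2)$. This makes $(w',t/2)$ heavy, contradicting the choice of $t$. ∎

The next lemma replaces Corollary 14 of [5]. It uses a geometric fact, Lemma 7, which we prove at the end of this section.

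**Lemma 5** *If $\pi$ is spread, a point drawn from $\mathbb{P}$ cleanly splits it with probability $\Omega(\epsilon/(d^{9/2}\lambda^2))$.*

*Proof.* Take $(w,t)$ from Lemma 4, write $\|\cdot\|=\|\cdot\|_{w,t}$, and let
$$Z=\mathrm{conv}\Big\{\pm\frac{t\,x}{\max\{|w\cdot x|,t\}}:x\in S\Big\}\ \subset\ K.$$
Its support function is $t\|\cdot\|$. It contains at least $m$ points of $S$, because $(w,t)$ is crowded. By John's theorem there is an ellipsoid $E$ with $Z\subset E\subset\sqrt d\,Z$. Let $C=E\cap K$.

Change coordinates linearly so that $E$ is the ball of radius $\sqrt d$, and apply the inverse transpose to hypotheses. Inner products and volume ratios are unaffected. Now $C$ lies between the balls of radii $1$ and $\sqrt d$, and
$$|v|\le t\|v\|\le\sqrt d\,|v|.$$

Put $u_c=c/|c|$. In any norm, normalizing two vectors $a,a'$ leaves them at distance at most $2\|a-a'\|/\|a\|$. Hence $\|\hat c-\hat c'\|\le2\sqrt d\,|u_c-u_{c'}|$. By Lemma 4, independent draws $c,c'\sim\pi$ satisfy $|u_c-u_{c'}|>\theta$ with probability at least $1/2$.

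Next, every cell is small in these coordinates. If $v$ is in the cell of $c$, then $t\ge t_0$ and $\|c\|\ge1/4$ give
$$\|v-c\|\le\eta\max\{\|c\|,1\}\le4\eta\|c\|.$$
So $|(v-c)\cdot z|\le4\eta d\,|c|=\beta|c|$ for all $z\in C$. The cell of $c$ is therefore positive at $z$ when $u_c\cdot z>\beta$, and negative when $u_c\cdot z<-\beta$.

By Lemma 7, the cone of points that cleanly split $\pi$ fills at least a $\beta/(8\sqrt d)$ fraction of $C$. Lemma 1(c) finishes the proof. ∎

The learner keeps a weight on each cell. If there are no edges, it returns any member of $V$. Otherwise it runs as follows.

> Set $q(c)=1$ for all $c\in V$
> Repeat $T$ times:
> &emsp;Give each edge $\{c,c'\}$ the weight $(q(c)q(c'))^{1/4}$
> &emsp;Let $\pi$ be the law of a random endpoint of an edge drawn by weight
> &emsp;Draw points until some $x$ cleanly splits $\pi$, and request its label $y$
> &emsp;Let $s(c)=a$ on cells positive at $x$, $-b$ on negative cells, and $0$ elsewhere, where $a,b>0$, $\max\{a,b\}=1$ and $\mathbb{E}_\pi s=0$
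> &emsp;Multiply each $q(c)$ by $1+\gamma\,y\,s(c)/2$
> Return the $c$ with the largest $q(c)$

**Theorem 6** *Let $K$ be any symmetric convex body, let $\mathbb{P}$ be $\lambda$-close to $\sigma$, and let the noise be $\gamma$-bounded. With probability at least $1-\delta$, this learner achieves error at most $\epsilon$ using*
$$T=O\Big(\frac{d\log(d/\epsilon)+d\log\log\lambda+\log(1/\delta)}{\gamma^2}\Big)$$
*labels and $O(T\,d^{9/2}\lambda^2/\epsilon)$ unlabeled points. It needs no other knowledge of $\mathbb{P}$.*

*Proof.* A set containing no edge has at most one endpoint of each edge, so $\pi$ is always spread. Lemma 5 and a Chernoff bound give the stated number of draws, except with probability $\delta/4$.

Let $\Phi$ be the total edge weight, and put $\xi_c=\gamma ys(c)/2$. Then $\mathbb{E}_\pi\xi=0$ and $\mathbb{E}_\pi\xi^2\ge\gamma^2/128$. For $|\xi|,|\xi'|\le1/2$,
$$\big((1+\xi)(1+\xi')\big)^{1/4}\le\frac{\sqrt{1+\xi}+\sqrt{1+\xi'}}2,\qquad\sqrt{1+\xi}\le1+\frac\xi2-\frac{\xi^2}{16}.$$
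So each round multiplies $\Phi$ by at most $1-\gamma^2/2048$, whichever label is returned. Initially $\Phi\le|V|^2$. By (2), the stated $T$ brings $\Phi$ below $\sqrt{\delta/4}$.

Let $c^*$ represent the cell of the target. Whenever $s(c^*)\ne0$, its sign is $h^*(x)$. So, given $x$ and the past, and with $\zeta=\gamma|s(c^*)|/2\le\gamma$,
$$\mathbb{E}\,\frac1{1+\xi_{c^*}}\le\frac{1-\zeta\gamma}{1-\zeta^2}\le1.$$
Thus $1/q(c^*)$ is a supermartingale, and at the end $q(c^*)\ge\delta/4$ except with probability $\delta/4$. In that case an edge between $c^*$ and the output would weigh at least $\sqrt{\delta/4}$, so there is no such edge.

Finally, $c^*$ and $w^*$ can disagree at $x\in S$ only if $|c^*\cdot x|\le\eta t_0$. By (1) there are fewer than $m$ such points. The output therefore disagrees with $w^*$ on fewer than $2m$ points, and Lemma 1(a) applies. ∎

It remains to prove the geometric fact. It is a version of Theorem 10 of [5] that leaves a margin and holds for symmetric convex bodies.

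**Lemma 7** *Let $\nu$ be uniform on a symmetric convex body $C$ lying between the balls of radii $1$ and $\sqrt d$. Let $\pi$ be a finitely supported distribution on unit vectors, such that independent draws satisfy $|u-u'|>\theta$ with probability at least $1/2$. Put $F_\pm(z)=\pi\{u:\pm u\cdot z>\beta\}$. Then*
$$\nu\{z:F_+(z)\ge1/32\text{ and }F_-(z)\ge1/32\}\ \ge\ \beta/(8\sqrt d).$$

*Proof.* Call the set in the statement $G$.

*Case one: $|u+u'|\le\theta$ with probability at least $1/4$.* For such a pair, $u\cdot z>\beta+\theta\sqrt d$ implies $u'\cdot z<-\beta$. By Lemma 2(a) and symmetry, the first inequality has $\nu$-probability at least $1/4$. Hence $\mathbb{E}_\nu[F_+F_-]\ge1/16$, which gives $\nu(G)\ge1/32$.

*Case two: otherwise.* With probability at least $1/4$ the pair is *transversal*, meaning that both $|u-u'|$ and $|u+u'|$ exceed $\theta$. The sine of the angle between such vectors is $|u-u'||u+u'|/2\ge\theta/\sqrt2$. By Lemma 2(b),
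$$\nu\{|u\cdot z|\le2\beta,\ |u'\cdot z|\le2\beta\}\le4d^2\beta^2/\theta.$$
Let $W$ be the set of $z\in C$ with $\pi\{|u\cdot z|\le2\beta\}>15/16$. At each $z\in W$, a random pair is transversal and satisfies both inequalities with probability at least $1/8$. Therefore
$$\nu(W)\le32d^2\beta^2/\theta=\beta/(8\sqrt d).$$

Let $A=\{z\in C:F_-(z)<1/32\}\setminus W$. Suppose $z\in A$ and $z'\in-A$ were within distance $\beta$. Then $\pi\{u\cdot z>2\beta\}\le F_+(z')<1/32$, which would put $z$ in $W$. So $A$ and $-A$ are at distance at least $\beta$, and the rest of $C$ is $G\cup W$.

We now use the isoperimetric inequality of [7]. If a convex body of diameter $\Delta$ is partitioned into measurable sets $A_1,A_2,A_3$, then
$$\nu(A_3)\ge\frac{2\,\mathrm{dist}(A_1,A_2)}{\Delta}\min\{\nu(A_1),\nu(A_2)\}.$$
Here $\Delta\le2\sqrt d$, and either $\nu(G\cup W)>1/2$ or $\nu(A)\ge1/4$. In both cases $\nu(G\cup W)\ge\beta/(4\sqrt d)$. Subtracting $\nu(W)$ gives the lemma. ∎

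## 3 Label bounds independent of $\lambda$

The term $\log\log\lambda$ is the cost of learning the floating-point exponents. We now avoid it, at the price of a factor $\log^2d$. In this section $K$ is the unit ball and the noise is uniform.

### 3.1 Rescaling

For a matrix $M\succeq I$, write $z_x=M^{1/2}x/|M^{1/2}x|$. We want the points $z_x$ to have reasonable margins with respect to every separator. We also want $\det M$ to be small, since it governs how rare the queries are. The next lemma achieves both.

**Lemma 8** *Let $p$ be a distribution on $S$ with $p(x)\le1/m$ for all $x$. In $O(\log\Lambda)$ matrix updates one can find $M\succeq I$ such that $\det M\le\Lambda^2$, and $\mathbb{E}_p(u\cdot z_x)^2\ge1/(32d)$ for every unit vector $u$.*

*Proof.* A set of $p$-mass at least $1/2$ has at least $m/2$ points. So by Lemma 1(b), for positive definite $Q$,
$$p\{x^\top Qx\le r\}\ge1/2\ \Longrightarrow\ \det Q\le\Lambda^2r^d.\tag{3}$$
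Consider the potential
$$F(M)=16d\;\mathbb{E}_p\ln(x^\top Mx)-\ln\det M,\qquad M\succeq I.$$
We have $F(I)=0$. If $r\ge1$ is a median of $x^\top Mx$, then (3) gives
$$F(M)\ge8d\ln r-d\ln r-2\ln\Lambda\ge-2\ln\Lambda.$$
Start from $M=I$. It suffices to show that whenever a requirement fails, some update lowers $F$ by $1/6$.

*Case one: $\mathbb{E}_p(u\cdot z_x)^2<1/(32d)$ for some unit $u$.* Replace $M$ by $M^{1/2}(I+uu^\top)M^{1/2}$. This multiplies $x^\top Mx$ by $1+(u\cdot z_x)^2$ and doubles the determinant. So $F$ changes by at most $1/2-\ln2<-1/6$.

*Case two: $\det M>\Lambda^2$.* Let $a_i\in[0,1)$ be the eigenvalues of $I-M^{-1}$, and let $k=\sum_ia_i\le d$. Since $1-k\le\prod_i(1-a_i)=1/\det M<1/4$, we have $k>3/4$.

Put $b(x)=1-1/(x^\top Mx)$ and $Q=2M-I$. Then
$$\det Q=\det M\cdot\prod_i(1+a_i)>\Lambda^22^k.$$
If $b(x)\le k/(4d)$, then
$$x^\top Qx=1+\frac{2b(x)}{1-b(x)}\le r:=1+\frac{2k}{3d}.$$
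Since $r^d\le e^{2k/3}\le2^k$, (3) shows that these points have $p$-mass below $1/2$. Hence $\mathbb{E}_pb\ge k/(8d)$.

Replace $M$ by $(M+I)/2$. This multiplies $x^\top Mx$ by $1-b(x)/2$, and the determinant by $\prod_i(1-a_i/2)\ge2^{-k}$. So $F$ changes by at most $-k+k\ln2<-1/6$. ∎

Suppose for now that the density $f=d\mathbb{P}/d\sigma$ is known. If $g$ is a standard Gaussian vector, the direction of $M^{-1/2}g$ has density
$$f_M(x)=(\det M)^{1/2}(x^\top Mx)^{-d/2}\le\Lambda$$
with respect to $\sigma$. Accept a fresh point $x$ with probability $f_M(x)/(\lambda\Lambda f(x))$. Each draw is then accepted with probability $1/(\lambda\Lambda)$, and for an accepted point $z_x$ is uniform on the sphere.

Multiplying $z_x$ by an independent $\chi_d$ variable gives a standard Gaussian $g$ with
$$h^*(x)=\mathrm{sign}(u^*\cdot g),\qquad u^*=M^{-1/2}w^*/|M^{-1/2}w^*|.$$
We call $g$, together with the label $y$ of $x$, a *Gaussian query*. It satisfies $\mathbb{E}[yg]=\gamma'\sqrt{2/\pi}\,u^*$, where $\gamma'=\mathbb{E}[y\,h^*(x)]\ge\gamma$.

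### 3.2 Voting

An average of Gaussian queries reveals the labels of the points with large margin. If only a few points have appreciable margin, Lemma 8 forces their margins to be large, and then a few queries suffice. Either way, progress is proportional to cost. Set
$$J=\lceil\lg64d\rceil,\qquad\phi_j=\frac{2^j}{64dJ},\qquad\alpha_j=\frac{\gamma\,2^{-j/2}}4,\qquad H=10\ln\frac{8n}\delta,$$
and $L=\lceil C_0\gamma^{-2}\ln2d\rceil$ for a large absolute constant $C_0$.

Let $v(x)$ count the votes cast so far on the label of $x\in S$, and define
$$\Psi(v)=\min_p\sum_{x\in S}p(x)\big(v(x)+\ln p(x)\big),$$
where $p$ ranges over distributions on $S$ bounded by $1/m$. The minimizer is $p(x)=\min\{1/m,\,ae^{-v(x)}\}$ for a normalizing constant $a$.

> Repeat rounds until the total credit reaches $H$:
> &emsp;Let $p$ attain $\Psi(v)$, and find $M$ by Lemma 8
> &emsp;for $j=1,\dots,J$:
> &emsp;&emsp;Make $2^jL$ new Gaussian queries, and let $\bar g$ be the average of $yg$
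> &emsp;&emsp;Let $A=\{x\in S:|\bar g\cdot z_x|\ge\alpha_j\}$
> &emsp;&emsp;If $p(A)\ge\phi_j/2$: cast the vote $\mathrm{sign}(\bar g\cdot z_x)$ for each $x\in A$, take credit $\phi_j/4$, and end the round
> Label each point having more than $H/2$ votes by majority
> Return a separator consistent with these labels

**Theorem 9** *Let $\mathbb{P}$ be $\lambda$-close to uniform on the sphere, with known density. Let the noise be uniform and $\gamma$-bounded. With probability at least $1-\delta$, this learner achieves error at most $\epsilon$ using*
$$T=O\big(\gamma^{-2}\,d\log^2d\cdot\log(d/(\epsilon\delta))\big)$$
*labels and $n+O(T\lambda^2/\epsilon)$ unlabeled points. Its running time is polynomial in $d,\lambda,1/\epsilon,1/\delta,1/\gamma$, counting real operations, eigendecompositions and density evaluations as basic steps.*

*Proof.* Call one pass through the inner loop a *trial*. A trial at level $j$ *misjudges* $x\in S$ if
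$$\big|\bar g\cdot z_x-\gamma'\sqrt{2/\pi}\;u^*\cdot z_x\big|\ge\alpha_j.$$
Each $y\,g\cdot z_x$ has the absolute value of a standard normal, so it is subgaussian with an absolute constant. For large enough $C_0$, given the past,
$$\Pr\{\text{the trial misjudges }x\}\le2e^{-\Omega(L\gamma^2)}\le\kappa:=10^{-5}/(dJ^2).\tag{4}$$
If $x$ is not misjudged, any vote it receives is correct. If in addition $(u^*\cdot z_x)^2\ge2^{-j}$, then $x\in A$.

*Most rounds earn credit.* Every $a\in[0,1]$ satisfies $a\le2^{-J}+\sum_{j=1}^J2^{-j}\mathbf 1(a\ge2^{-j})$. Apply this to $(u^*\cdot z_x)^2$ and use Lemma 8. It follows that some level $j$ has
$$p\{(u^*\cdot z_x)^2\ge2^{-j}\}\ge\phi_j.$$
The round can end without credit only if the trial at this level misjudges more than half of this set, by weight. That has probability at most $2\kappa$. Call such a round *wasted*.

Every other round earns between $1/(128dJ)$ and $1$, so at most $R=\lceil128dJH\rceil$ rounds earn credit. Consider the first $2R$ rounds. The number that are wasted is dominated by a binomial variable of mean at most $H/100$. So is the number of trials that misjudge any fixed $x$. Each count therefore reaches $H/10$ with probability at most $e^{-H/10}$.

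Except with probability $\delta/4$, none of these $n+1$ counts reaches $H/10$. In that case the learner stops within $2R$ rounds.

*Cost.* A round ending at level $j$ uses at most $2^{j+1}L$ labels, which is $512dJL$ times its credit. A wasted round uses at most $256dL$. The total is $O(dJLH)$, as claimed. A Chernoff bound gives the number of draws, except with probability $\delta/4$.

*Accuracy.* Let $p$ attain $\Psi(v)$, and let $p'$ be any feasible distribution. First-order optimality gives $\sum p'(v+\ln p')\ge\Psi(v)+\mathrm{KL}(p'\|p)$. By Jensen's inequality,
$$\mathrm{KL}(p'\|p)+p'(A)\ \ge\ -\ln\mathbb{E}_pe^{-\mathbf 1_A}\ \ge\ p(A)/2.$$
So $\Psi(v+\mathbf 1_A)\ge\Psi(v)+p(A)/2$, and each round raises $\Psi$ by at least its credit. At the end, $\Psi(v)\ge H-\ln n>H/2$.

If $m$ points had at most $H/2$ votes each, the uniform distribution on them would give $\Psi(v)\le H/2$. So fewer than $m$ points are left unlabeled. The others have fewer than $H/10$ wrong votes and are labeled correctly. Lemma 1(a) bounds the error.

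*Time.* Only the last step needs comment. By Lemma 2(a), the slab of half-width $t$ around the target's boundary has $\mathbb{P}$-mass at most $\lambda dt$. So except with probability $\delta/4$, every point of $S$ has margin at least $\delta/(4n\lambda d)$. The perceptron algorithm then finds a consistent separator in polynomial time. ∎

### 3.3 Unknown densities

The density was used only to produce Gaussian queries. Without it, the learner can search the pool for points that behave like them.

**Corollary 10** *The error and label bounds of Theorem 9 hold without knowledge of the density, using $\lambda^2\,\mathrm{poly}(d,1/\epsilon,1/\delta,1/\gamma)$ unlabeled points, but with no bound on running time.*

*Proof.* In each round, after finding $M$, draw a fresh batch of $\lceil2N\lambda\Lambda\rceil$ points, where $N$ is chosen below. Select any list $g_1,\dots,g_N$, each a positive multiple of $z_{x'}$ for a different batch point $x'$, such that for every unit $u$ and every $x\in S$,
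$$\Big|\frac1N\sum_i\mathrm{sign}(u\cdot g_i)\,g_i\cdot z_x-\sqrt{2/\pi}\;u\cdot z_x\Big|\le\frac{\alpha_J}2,\qquad\frac1N\sum_ie^{(g_i\cdot z_x)^2/8}\le2.$$
Neither condition involves the density or the target.

Such a list exists with high probability. Rejection sampling would extract $N$ independent Gaussians from the batch, except with probability $O(1/N)$. For these and a fixed $x$, the first deviation is an empirical process over a VC-subgraph class of dimension $O(d)$, with envelope $|g\cdot z_x|$. Its expected supremum over $u$ is $O(\sqrt{d/N})$ [17, Theorem 2.14.1]. The second condition fails with probability $O(1/N)$, by Chebyshev's inequality. So for some $N$ polynomial in $d,1/\epsilon,1/\delta,1/\gamma$, lists exist in all of the first $2R$ rounds, except with probability $\delta/8$.

Replace each Gaussian query by a uniformly random member of the list. Enlarging $N$, we may assume that no member is chosen twice, except with probability $\delta/8$. The process can therefore be coupled with one in which every query receives fresh noise.

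The second condition makes $y\,g\cdot z_x$ subgaussian with an absolute constant. The first puts its mean within $\alpha_j/2$ of the Gaussian value. So (4) holds with a larger $C_0$, and the rest of the proof is unchanged. The failure probability previously spent on the perceptron covers the two new events. ∎

## 4 Related work and open problems

Distributions close to uniform were studied by Freund, Seung, Shamir and Tishby [9], whose label bounds are polynomial in $\lambda$. Dasgupta [5] made the dependence logarithmic. Balcan and Long [2] treat log-concave distributions and small perturbations of them.

The closest work is that of Sharma [16]. He obtains $O(d\log^3d\cdot\log(d/\epsilon))$ labels for a larger family of distributions than ours, from a pool that depends on the distribution and is exponential in $d$. He also shows that no fixed pool size serves his whole family. Theorem 3 quantifies that effect in terms of $\lambda$, and its construction descends from the three-dimensional example of [5]. Pool size also matters for non-homogeneous separators under Gaussian data, where polynomial pools give no exponential savings [6].

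Several of our tools are borrowed. Edges and splitting come from [5], and multiplicative updates under bounded noise are standard in noisy binary search [14]. Rescaling the data and then labeling the points of large margin goes back to [4]. Lemma 8 is a determinant-constrained form of Forster's transform [8], which was brought to query learning in [13]. Hopkins, Kane, Lovett and Mahajan [12] introduced the plan of spending about $k$ queries to label a $k/d$ fraction of the points, and then voting. Theorem 9 attains their membership-query bound using only random points from the pool. The averaging estimator appears in [15], and the capped weights in [3]. What we add is the floating-point cover with its clean splits, and the volume arguments that make the queries affordable.

Three questions remain. Our bound with no dependence on $\lambda$ carries an extra factor of $\log^2d$; can it be removed while keeping the pool polynomial? Our efficient learner needs the density and uniform noise; can either assumption be dropped without losing polynomial time? Finally, for fixed $d$ and known density, the pool needed for $\mathrm{polylog}(1/\epsilon)$ labels is $\lambda^2/\epsilon$ up to factors polylogarithmic in $1/\epsilon$, but we have not determined its dependence on $d$.
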